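# Learning at Fixed Prices Suffices for Adversarial Prices and for Matching with Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queue-based matching algorithms price tasks and resources by their backlogs, so a learner inside them faces an objective that changes in every slot. We show that it is enough to be able to learn at one fixed price at a time. Assume i.i.d. system states and bounded $d$-dimensional outcomes. Take any black-box learner whose regret after $s$ slots at a fixed price is at most $R(s)$ with high probability, where $R(s)/\sqrt s$ is nondecreasing. For given $k$ and $T$, we build from it an algorithm for adaptively chosen prices, each announced before its slot. Its regret against every sequence of decision rules with $k$ constant pieces is $\tilde O(d^4kR(\lceil T/k\rceil))$.

We then obtain a matching algorithm for concave utilities that never underflows and assumes no arrival distribution. It competes with every $k$-piece profile of rates, bounded below by a known constant, that the arrivals sustain up to a known burst. Its learning loss does not depend on the buffer size. When bursts are bounded and the fluid value is locally affine, buffers of size $O(\log T)$ suffice. For square-root $R$ and long horizons, a one-queue example shows that the term $kR(T/k)$ is optimal up to logarithms.

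## I. Introduction

An operator who matches queued tasks with queued resources rarely knows what each match is worth, or how fast tasks and resources will arrive. Huang [1] asked what these two kinds of information are worth, and how general learning tools can be connected to queue-based control. The interface proposed there is a *learning module* that estimates the whole reward table within $\delta_r$, or the state distribution within $\delta_z$. For i.i.d. systems, the algorithms of [1] lose $O(\epsilon+\delta_r)$ utility. Under a polyhedral condition, an accurate state distribution reduces their backlog from $O(1/\epsilon)$ to $O(\log^2(1/\epsilon))$.

This interface asks for more than most learners deliver. A good bandit algorithm finds good actions and leaves the other rewards poorly estimated. Its guarantee also usually concerns one fixed objective in a stationary environment. We ask whether that guarantee alone is enough to control queues, even when the arrivals are not stationary.

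The difficulty is that queue prices move in every slot and react to the learner's own actions. One can freeze the prices for $m$ slots and restart the learner in each block. With a square-root learner, the usual analysis then charges $T/\sqrt m$ for relearning and $\sqrt{Tm}$ for stale prices, which gives $T^{3/4}$ at best. We show that the learner's own rate can be kept.

Earlier methods require more from the learner. Dual learning [2] estimates the state distribution. The methods of [3], [4] use confidence bounds for specific reward models. Closest to our work are the modular Lagrangian schemes. They assume a learner with an *adversarial* regret guarantee [5], such a guarantee on all time intervals [6], or an online regression oracle [7], [8]. We derive a guarantee against adversarial prices from a purely stochastic one. The black-box method of [9] handles changing environments, but it needs an optimistic base algorithm and pays for the total change, which here would include every price movement. In [10], cutting planes are used to solve the optimization problems inside a particular learner.

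Our contributions are the following.

1. We convert any fixed-price learner of the above kind into a learner with regret $\tilde O(d^4kR(\lceil T/k\rceil))$ against $k$-piece comparators under adversarial prices (Theorem 1). The bound does not depend on how much the prices move. We know of no earlier reduction with this guarantee, even for $k=1$.
2. We use it to control queues with i.i.d. states and general arrivals, against the rate profiles of Definition 1 (Theorem 2). The loss is a learning term plus queueing terms that do not involve the learner. With i.i.d. arrivals and a locally affine fluid value, regret $\tilde O(R(T))$ holds together with a deterministic $O(\log T)$ backlog (Corollary 1).
3. We show that $k$ arrival regimes can force $k$ separate learning costs, although the rewards never change and the arrivals are known in advance (Theorem 3).

Section II gives examples and Section III the model. Section IV describes the algorithms and credits their ingredients. Section V states the results, and Section VI concludes. Proofs are in the appendices.

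## II. Motivating Examples

**Crowdsourcing:** Requests carry many features, so a reward table cannot be filled in. A regression model can be fitted instead. The supply of workers changes from shift to shift.

**Energy Harvesting:** A node divides power among several links, and throughput is an unknown concave function of this continuous choice. The harvest is bursty and follows the weather.

**Online Advertising:** A platform already has a learner that maximizes a fixed weighted sum of conversions and spending. It wants to reuse that learner when advertisers refill their accounts at times of their own choosing.

## III. System Model

Time is slotted, $t=1,\dots,T$, with $T\ge3$. Vector inequalities are entrywise, and $\mathbf e_i$ is a unit vector. We write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

### A. Tasks and Resources

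There are $D\ge1$ queues, each holding one type of task or resource. The arrivals in slot $t$ are $A_t\in[0,1]^D$. They may depend in any way on the past and on the current state. Let $\mathcal F_t$ contain everything determined before the state of slot $t$ is drawn, and set $\bar A_t=\mathbb E[A_t\mid\mathcal F_t]$.

### B. System State, Matching and Reward

The state $z_t$ is independent of $\mathcal F_t$ and has a fixed unknown distribution. After seeing it, the operator picks an action. The action yields a reward vector $\kappa_t\in[0,1]^N$, where $N\ge1$, and uses amounts $b_t\in[0,1]^D$ from the queues. Both are observed. Their conditional law depends only on the state and the action, and is unknown. An *idle* action with $b_t=0$ is always available. State and action sets may be infinite.

A *rule* $\sigma$ is a randomized map from states to actions. Let $\kappa(\sigma)$ and $b(\sigma)$ be its mean reward and usage. Put
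$$d=N+D,\qquad X_t=(\kappa_t,-b_t),\qquad x(\sigma)=(\kappa(\sigma),-b(\sigma)).$$

### C. Queueing

The queues start at $Q_1=0$. In slot $t$, the amount $b_t$ leaves, and then any part of $A_t$ may be admitted. The operator must ensure
$$b_t\le Q_t\quad\text{for all }t. \tag{1}$$
This is the *no-underflow* constraint.

### D. Utility Optimization

The utility is $U(\bar\kappa)$, where $\bar\kappa=\frac1T\sum_t\kappa_t$. The known function $U$ is concave, nondecreasing and $1$-Lipschitz in the maximum norm, with $U(0)=0$. The *fluid value* of a supply rate $\lambda\ge0$ is
$$F(\lambda)=\sup\{U(\kappa(\sigma)):b(\sigma)\le\lambda\}.$$
Since rules can be mixed, $F$ is concave. It is also nondecreasing, with values in $[0,1]$.

**Definition 1.** Let $k\ge1$, $S\ge0$ and $\lambda_0\in(0,1]$. A *$(k,S,\lambda_0)$-profile* is a sequence $\lambda_1,\dots,\lambda_T\in[\lambda_0,1]^D$ with at most $k$ constant pieces such that
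$$\sum_{t\in I}(\lambda_{t,i}-\bar A_{t,i})\le S\quad\text{for every interval }I\text{ and queue }i. \tag{2}$$
A profile may be random and chosen in hindsight. ◇

Our benchmark is $\sum_tF(\lambda_t)$. The operator is given $k,S,\lambda_0$, but not the rates or the times at which they change.

### E. Discussion on the Model

In [1], $A_t$ is part of the i.i.d. state. If its mean $\lambda$ has all entries at least $\lambda_0$, the constant sequence $\lambda$ is a $(1,0,\lambda_0)$-profile. No causal policy satisfying (1) then has expected utility above $F(\lambda)$. Indeed, averaging its decisions over time and histories gives a rule with $\kappa(\sigma)=\mathbb E\bar\kappa$ and $b(\sigma)\le\lambda$, and Jensen's inequality applies.

A matching cost is included, after rescaling, by treating one minus the cost as another reward coordinate. Unlike [1], we impose (1) on task queues as well. Partial service must therefore be listed as a separate action if it is wanted.

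## IV. Matching with Fixed-Price Learning

### A. Decision Modules

A *price* is a point of $\Theta=\{\theta\in\mathbb R^d_+:\|\theta\|_1\le1\}$. The payoff at price $\theta$ is $\theta\cdot X_t$, and the best mean payoff is $g(\theta)=\sup_\sigma\theta\cdot x(\sigma)$.

**Definition 2.** Let $R(s)/\sqrt s$ be nondecreasing, with $R(1)\ge6\sqrt{\ln(dT)}$. An *$R$-module* is an algorithm with the following property for each fixed $\theta\in\Theta$. Run alone at price $\theta$, with no queues, it plays rules $\sigma_1,\sigma_2,\dots$ that satisfy, with probability at least $1-T^{-2}$,
$$\sum_{r\le s}\big[g(\theta)-\theta\cdot x(\sigma_r)\big]\le R(s)\quad\text{for all }s\le T.\ \ ◇ \tag{3}$$

The module need not output any estimate. We only start it, pause it, and reuse rules it has played. A fixed-horizon guarantee gives (3) by doubling, and a guarantee on realized payoffs gives it by Azuma's inequality. Three examples follow.

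- With $K$ state–action pairs, upper confidence bounds give $R(s)=\tilde O(\sqrt{Ks})$ [11].
- With $K$ actions, arbitrary states, and mean outcomes in a known finite class $\mathcal H$, offline least squares gives $R(s)=\tilde O(\sqrt{Ks\ln|\mathcal H|})$ [12].
- With one state, an $m$-dimensional convex body of actions, concave mean rewards and convex mean usage, [13, Theorem 2] gives $R(s)=\tilde O(m^{3/2}\sqrt s)$.

The next two subsections ignore the queues and treat the *price game*. In each slot a price $\theta_t\in\Theta$ is announced, and it may depend on the whole past. The learner then picks a rule $\sigma_t$, and the state is drawn. Fix $1\le k\le T$ and set
$$n=\lceil T/k\rceil,\qquad L=\frac{R(n)}{\sqrt n},\qquad G=320\,d^3L\sqrt{\ln T},$$
$$\eta=\frac1{G\sqrt n},\qquad h=\frac1{1024\,d\,\eta\ln T}.$$

### B. Tracking One Target

A *target* is a vector $y\in[-2,1]^d$. The first routine either earns about $\theta\cdot y$ at whatever prices it is given, or finds a price at which no rule can do so. The goal is of approachability type [14], and we reach it by center-of-gravity cuts [15].

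The routine stores *records* $(V,s,\sigma)$, each consisting of a vector, an integer and a rule. Initially there are none. They define
$$P=\{\theta\in\Theta:\theta\cdot V\le2L\sqrt s\text{ for every record }(V,s,\sigma)\}.$$

**Target Tracking ($\mathtt{TRACK}(y)$):** When called with price $\theta$, do:

1. **Replay:** If some record has $\theta\cdot V\ge L\sqrt s$, play its rule and return.
2. **Learn:** If no *run* is open, open one: let $c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $P$, and start a fresh module at price $c$. Play the module's next rule and give it the outcome.
3. **Aggregate:** Let $(\theta_r,\sigma_r,X_r)_{r\le s}$ be the announced prices, rules and outcomes of the module's steps in this run. For $i\le d$ and both signs, set
$$\omega_r^{i,\pm}=\frac12\pm\frac{\big(\Sigma^{-1/2}(\theta_r-c)\big)_i}{2(d+1)},\qquad V^{i,\pm}=\sum_{r\le s}\omega_r^{i,\pm}(X_r-y).$$
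4. **Test:** If one of these $2d$ vectors has $c\cdot V<-2L\sqrt s$, *reject $y$ at price $c$* and terminate. Otherwise, if one has $\|V\|_\Sigma\ge32L\sqrt s$, store $(V,s,\sigma)$ and close the run. Here $\sigma$ mixes the rules $\sigma_r$ in proportion to the weights of $V$. ◇

The module works at $c$ but is paid at the announced prices. The weights turn any large loss from this mismatch into a rule that does well on a constant fraction of $P$.

### C. Choosing the Targets

Targets are proposed by *bidders*. There is one bidder for each dyadic interval $\{j2^l+1,\dots,(j+1)2^l\}$ with $2^l\le n$, and it is alive during that interval. We borrow the dyadic cover from [16], exponential weights on a convex body from [17], and the use of an ellipsoid's axis points from [18]. Discarding a learner that misses its promised payoff is also the principle of [19].

Each bidder keeps a convex body $\mathcal K$, initially $[-2,1]^d$, and works in phases.

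**Bidding over Intervals ($\mathtt{BID}$):**

1. **Targets:** A bidder starting a phase takes the distribution $\mu$ on $\mathcal K$ with density proportional to $\exp(\eta\,x\cdot\sum\theta_t)$. The sum is over the earlier slots of its interval. Let $\bar x$ and $\Lambda$ be the mean and covariance of $\mu$. The bidder starts a fresh $\mathtt{TRACK}$ for each of the $2d$ targets $\bar x\pm\frac18\Lambda^{1/2}\mathbf e_i$.
2. **Bids:** In slot $t$, each live bidder picks the target $y_t$ of its phase that maximizes $\theta_t\cdot y_t$. If this is the $\tau$-th slot of the phase, it bids $\theta_t\cdot y_t-h/\tau$.
3. **Play:** A highest bidder calls the routine of its chosen target with price $\theta_t$.
4. **Phase end:** If that routine rejects $y_t$ at price $c$, this bidder replaces $\mathcal K$ by $\mathcal K\cap\{x:c\cdot x\le c\cdot y_t\}$ and ends its phase. Every bidder also ends its phase once $\eta\sum\|\theta_t\|_\Lambda$, summed over all slots of the phase, reaches $1/(32\sqrt d)$. ◇

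There can be many phases, and each discards what its modules learned. This is affordable because the price is seen first. Picking the best of $2d$ targets gains an amount of first order in the movement of $\mu$, while using an outdated $\mu$ loses only a second-order amount. The difference pays for retraining.

### D. With Queues

We now generate the prices from queues. Following Neely [20], [21], we combine a slowly moving multiplier, an exponential potential, and a drift that changes sign at the middle of the buffer. The utility is linearized as in [1], [4].

Choose $\rho\in(0,\lambda_0/2]$ and set
$$\alpha=\frac{\rho}{6D(S+1)},\qquad B=6+\frac{2\operatorname{arsinh}T}{\alpha},\qquad \nu=\frac1{\lambda_0}\sqrt{\frac{k}{(S+1)T}},$$
$$\phi(q)=\frac{3}{\lambda_0\alpha T}\cosh\big(\alpha(q-B/2)\big).$$
Let $\mathcal W=\{w\in\mathbb R_+^N:\|w\|_1\le1\}$, and let $\Pi$ denote Euclidean projection.

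**Price-Adaptive Matching ($\mathtt{PAM}$):** Keep one copy of $\mathtt{BID}$ for each $u\in\{\pm\rho\mathbf e_i:i\le D\}$. A copy counts only the slots in which it is called. Start with a shadow queue $q_1=0$ and with $\hat p_1=0$, $w_1=0$. In slot $t$, do:

1. **Pricing:** Set $\tilde p_{t,i}=\hat p_{t,i}-\phi'(q_{t,i})$ and $p_t=\max(\tilde p_t,0)$. Take $i$ maximizing $|q_{t,i}-B/2|$. Let $u_t=\rho\mathbf e_i$ if $q_{t,i}\ge B/2$, and $u_t=-\rho\mathbf e_i$ otherwise.
2. **Matching:** If $\|p_t\|_1>2/\lambda_0$, idle. Otherwise announce $\theta_t=\frac{\lambda_0}3(w_t,p_t)\in\Theta$ to copy $u_t$ and play its rule.
3. **Admission:** Admit what fits, so that $Q_{t+1,i}=\min(Q_{t,i}-b_{t,i}+A_{t,i},B)$.
4. **Update:** Let $\Delta_{t,i}=A_{t,i}-b_{t,i}-2\cdot\mathbf 1\{\tilde p_{t,i}<0\}$, and let $\gamma_t$ maximize $U(\gamma)-w_t\cdot\gamma$ over $[0,1]^N$. Set
$$q_{t+1}=q_t+\Delta_t,\qquad \hat p_{t+1}=\Pi_{[0,1/\lambda_0]^D}\big(\hat p_t-\nu(\Delta_t+u_t)\big),$$
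$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-(\kappa_t-\gamma_t)/\sqrt{NT}\big).\ \ ◇$$

## V. Performance Analysis

### A. Preliminaries

We use three standard facts about log-concave distributions.

**Lemma 1.** Let $Y\in\mathbb R^d$ have a log-concave density, mean $0$ and covariance $\Sigma$, and let $v\ne0$.

(a) $\Pr\{v\cdot Y>\|v\|_\Sigma/8\}\ge1/5$.

(b) If $\|v\|_\Sigma\le1/8$, then $\ln\mathbb E e^{v\cdot Y}\le\|v\|_\Sigma^2$.

(c) If $Y$ is uniform on a convex body, every point $y$ of the body has $\|\Sigma^{-1/2}y\|_2\le d+1$. ◇

*Proof:* See Appendix A.

### B. Regret under Adversarial Prices

**Lemma 2.** Suppose $\mathtt{BID}$ uses an $R$-module. There is an event $\mathcal E$ of probability at least $1-2/T$ on which every instance of $\mathtt{TRACK}(y)$ satisfies the following.

(a) If it rejects $y$ at price $c$, then $g(c)<c\cdot y$.

(b) Over its first $m$ calls, for any $m$,
$$\sum\theta_t\cdot\big(y-x(\sigma_t)\big)\le100\,d^2L\sqrt{5dm\ln T}.\ \ ◇$$

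*Proof:* See Appendix B.

**Theorem 1.** Suppose $\mathtt{BID}$ is given $T$, $k$ and an $R$-module. Let the prices be chosen by any adaptive adversary and announced before each slot. With probability at least $1-2/T$, the following holds for all $T'\le T$ and all rule sequences $(\sigma_t^*)$ with at most $k$ constant pieces:
$$\sum_{t\le T'}\theta_t\cdot\big(x(\sigma^*_t)-x(\sigma_t)\big)\le\mathcal R\triangleq C\,d^4(\ln T)^{5/2}\,k\,R(\lceil T/k\rceil).\ \ ◇$$

*Proof:* See Appendix C.

A constant price is one possible adversary. For $k=1$, the theorem says that arbitrary price movement costs only a factor $\tilde O(d^4)$ over the bound for that case.

### C. Queue and Utility Performance

The cost of a finite buffer is expressed through
$$F_\rho(\lambda)=\min_{i\le D}\tfrac12\big[F(\lambda+\rho\mathbf e_i)+F(\lambda-\rho\mathbf e_i)\big].$$
Because $F$ is concave, nondecreasing and $[0,1]$-valued, every $\lambda\in[\lambda_0,1]^D$ satisfies
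$$0\le F(\lambda)-F_\rho(\lambda)\le\frac{\rho}{2\lambda_0}. \tag{4}$$
The difference is $O(\rho^2)$ if $F$ has a Lipschitz gradient within distance $\rho$ of $\lambda$. It is zero if $F$ is affine there.

**Theorem 2.** Suppose $\mathtt{PAM}$ is given $T,k,S,\lambda_0,\rho$ and an $R$-module. On every sample path, it satisfies (1) and
$$Q_{t,i}\le B=O\big(D(S+1)\ln T/\rho\big).$$
For every arrival process and every $(k,S,\lambda_0)$-profile,
$$T\,\mathbb E\,U(\bar\kappa)\ \ge\ \mathbb E\sum_{t\le T}F_\rho(\lambda_t)-\frac{CD}{\lambda_0}\Big(\mathcal R+\sqrt{kST}+kB\Big).\ \ ◇$$

*Proof:* See Appendix D.

The module enters only through $\mathcal R$, and $\mathcal R$ does not depend on the buffer size. For i.i.d. arrivals we obtain the following.

**Corollary 1.** Let the arrivals be part of the i.i.d. state, with mean $\lambda\in[\lambda_0,1]^D$. Treat $d$, $\lambda_0$ and a given $\rho_0\in(0,\lambda_0/2]$ as constants, and put $\epsilon=R(T)/T$. Then $\mathtt{PAM}$ comes within $\tilde O(\epsilon)$ of the expected utility of every causal policy satisfying (1), using buffers of size

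- $O(\epsilon^{-1}\log T)$ in general;
- $O(\epsilon^{-1/2}\log T)$ if $F$ has an $O(1)$-Lipschitz gradient within distance $\rho_0$ of $\lambda$;
- $O(\log T)$ if $F$ is affine within distance $\rho_0$ of $\lambda$. ◇

*Proof:* We may assume $\epsilon\le1$. Apply Theorem 2 with $k=1$, $S=0$, and $\rho=\rho_0\epsilon$, $\rho_0\sqrt\epsilon$ or $\rho_0$. In each case $B=\tilde O(R(T))$, because $R(T)\ge\sqrt T$. Section III-E bounds the competing policies by $F(\lambda)$. ∎

The polyhedral condition of [1] says that the dual function has a sharp minimum. The minimizer then stays fixed under small changes of the rates, so $F$ is locally affine. The last case therefore improves the $O(\log^2(1/\epsilon))$ backlog of [1] to a deterministic $O(\log(1/\epsilon))$ bound whenever $\epsilon$ is polynomially small in $T$. It uses no estimate of the arrival rates, and it counts the utility lost while learning.

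### D. Necessity of the Learning Term

Since the reward law never changes, one might hope to pay for learning only once. This is not possible in general.

**Theorem 3.** Let $K\ge8$, and let $T\ge Kk^5$ be a multiple of $k$. There is a family of systems with $N=D=1$ and $U(r)=r$ that has the following properties.

(a) All systems share one deterministic arrival sequence, which is a $(k,0,\frac12)$-profile.

(b) One algorithm is an $R$-module for all of them, with $R(s)=C\sqrt{Ks\ln T}$.

(c) Consider any policy that satisfies (1) and is not told the system. Even with an unlimited buffer and advance knowledge of the arrivals, on some system it has
$$\sum_tF(A_t)-T\,\mathbb E\,U(\bar\kappa)\ge\tfrac1{80}\sqrt{kKT}.\ \ ◇$$

*Proof:* See Appendix E.

On this family, Theorem 2 with $\rho=\frac14\sqrt{k/T}$, together with (4), gives the matching bound $\tilde O(\sqrt{kKT})$.

## VI. Conclusion

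With i.i.d. states, the ability to learn at fixed prices is enough to follow adversarial prices and to control matching queues. Regret rates of order $\sqrt T$ or larger are preserved up to logarithms, a polynomial in the dimension and, with queues, a factor $1/\lambda_0$.

Several limits remain. We have not optimized the power of $d$. The parameters $k$, $S$, $\lambda_0$ and $\rho$ are inputs. The algorithms use exact means and covariances of log-concave distributions, and we have not analyzed their running time.

## References

[1] L. Huang, "The value-of-information in matching with queues," *ACM MobiHoc*, 2015. arXiv:1503.07975.

[2] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," *ACM SIGMETRICS*, 2014.

[3] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell, "Integrated online learning and adaptive control in queueing systems with uncertain payoffs," *Operations Research*, 2022.

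[4] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," *ACM EC*, 2014.

[5] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," *J. ACM*, 2022.

[6] M. Bernasconi, M. Castiglioni, and A. Celli, "No-regret is not enough! Bandits with general constraints through adaptive regret minimization," arXiv:2405.06575.

[7] A. Slivkins, X. Zhou, K. A. Sankararaman, and D. J. Foster, "Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression," arXiv:2211.07484.

[8] D. Sarkar and A. Sinha, "A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression," arXiv:2602.05019.

[9] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[10] S. Agrawal, N. R. Devanur, and L. Li, "An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives," *COLT*, 2016.

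[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[12] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Mathematics of Operations Research*, 2022.

[13] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," *COLT*, 2024. arXiv:2406.06506.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[15] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, 2004.

[16] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[17] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," *COLT*, 2015.

[18] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: An efficient algorithm for bandit linear optimization," *COLT*, 2008.

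[19] A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett, "Regret bound balancing and elimination for model selection in bandits and RL," arXiv:2012.13045.

[20] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE JSAC*, 2006.

[21] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Information Theory*, 2007.

[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.

[23] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete & Computational Geometry*, 1995.

[24] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[25] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, 2002.

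## Appendix A – Proof of Lemma 1

The variable $\xi=v\cdot Y/\|v\|_\Sigma$ is log-concave, with mean $0$ and variance $1$. By [22, Section 5], it satisfies $\Pr\{\xi\ge0\}\ge1/e$, its density is at most $1$, and $\Pr\{|\xi|>a\}\le e^{1-a}$ for $a\ge0$.

The first two facts give $\Pr\{\xi>1/8\}\ge1/e-1/8>1/5$, which is (a).

The third gives $\mathbb E|\xi|^j\le e\,j!$. For $0\le a\le1/8$,
$$\mathbb Ee^{a\xi}\le1+\frac{a^2}2+\frac{e\,a^3}{1-a}\le1+a^2,$$
which proves (b).

Part (c) is [23, Theorem 4.1], which gives the radius $\sqrt{d(d+2)}$. ∎

## Appendix B – Proof of Lemma 2

**The algorithms are well defined.** Let $y$ be a target of a phase and let $v\ne0$. Then $|v\cdot(y-\bar x)|\le\|v\|_\Lambda/8$, so Lemma 1(a) gives
$$\mu\{x:v\cdot x>v\cdot y\}\ge1/5. \tag{5}$$
Thus $y$ cannot be separated from $\mathcal K$, and $y\in\mathcal K\subset[-2,1]^d$. Taking $v=-c$ in (5) shows that $\mathcal K$ is still a convex body after a rejection. We also get $\|X_r-y\|_\infty\le3$.

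Suppose $\mathtt{TRACK}$ reaches Step 2 with price $\theta$. Then every record has $\theta\cdot V<L\sqrt s$, so $\theta\in P$. Since $\|V\|_\infty\le3s\le3T$ and $L\ge6$, the set $P$ contains $(1-\frac1T)\theta+\frac1T\Theta$. Hence
$$\operatorname{vol}P\ge T^{-d}\operatorname{vol}\Theta. \tag{6}$$
So $\Sigma$ is invertible. The set $P$ does not change during a run, and Lemma 1(c) shows that all weights $\omega_r^{i,\pm}$ lie in $[0,1]$.

**The event $\mathcal E$.** A run has at most $n$ steps, since it lies in one bidder's interval. Let $\mathcal E$ be the event that, in every run, after every step $s$, and for each of the $2d$ weight sequences $\omega$,
$$\sum_{r\le s}\big[g(c)-c\cdot x(\sigma_r)\big]\le L\sqrt s, \tag{7}$$
$$\Big\|\sum_{r\le s}\omega_r\big(X_r-x(\sigma_r)\big)\Big\|_\infty\le L\sqrt s,\qquad\Big|\sum_{r\le s}\theta_r\cdot\big(X_r-x(\sigma_r)\big)\Big|\le L\sqrt s. \tag{8}$$

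Condition on the history when a run is opened. Whether a slot belongs to the run is decided before its state is drawn. The module therefore sees an initial segment of a stand-alone execution at price $c$. As $R(s)\le L\sqrt s$ for $s\le n$, (7) fails in this run with probability at most $T^{-2}$.

The weights and prices are also fixed before the state is drawn. So (8) concerns $2d^2+1$ martingales, each with increments of conditional range at most $2$. By the Azuma–Hoeffding inequality, it fails in this run with probability at most
$$2(2d^2+1)Te^{-L^2/2}\le T^{-2}.$$
At most $T$ runs are opened in total, so $\Pr(\mathcal E)\ge1-2/T$. Assume $\mathcal E$ from now on.

**Part (a).** If $c\cdot V<-2L\sqrt s$, then (8) and $\|c\|_1\le1$ give
$$\sum_r\omega_r\,c\cdot\big(x(\sigma_r)-y\big)<-L\sqrt s.$$
The terms in (7) are nonnegative, so $\sum_r\omega_r[g(c)-c\cdot x(\sigma_r)]\le L\sqrt s$. Adding the two bounds gives $(\sum_r\omega_r)(g(c)-c\cdot y)<0$.

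**Part (b).** We bound the loss of a replay, the loss of one run, and the number of runs.

Suppose a record $(V,s,\sigma)$ is replayed at price $\theta$. Then (8) gives $\sum_r\omega_r\,\theta\cdot(x(\sigma_r)-y)\ge0$. The weights have a positive sum because $V\neq0$. Hence $\theta\cdot x(\sigma)\ge\theta\cdot y$, and replays contribute at most zero.

Next consider a run with $s$ steps so far. By the definition of the weights, after any number of steps,
$$\sum_r\theta_r\cdot(X_r-y)=c\cdot(V^{1,+}+V^{1,-})+(d+1)\sum_{i\le d}(\Sigma^{1/2}\mathbf e_i)\cdot(V^{i,+}-V^{i,-}).$$
No test fired after step $s-1$, and $|(\Sigma^{1/2}\mathbf e_i)\cdot V|\le\|V\|_\Sigma$. Therefore
$$\sum_{r<s}\theta_r\cdot(y-X_r)\le\big(4+64d(d+1)\big)L\sqrt s.$$
Step $s$ adds at most $3$. By (8), replacing $X_r$ with $x(\sigma_r)$ adds at most $L\sqrt s$. Since $d\ge2$, the run contributes at most $100d^2L\sqrt s$.

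Finally, a new record has $c\cdot V\ge-2L\sqrt s$ and $\|V\|_\Sigma/8\ge4L\sqrt s$. It thus removes from $P$ every $\theta$ with $(\theta-c)\cdot V>\|V\|_\Sigma/8$. By Lemma 1(a), the volume of $P$ is multiplied by at most $4/5$. By (6), the number of runs is at most
$$1+\frac{d\ln T}{\ln(5/4)}\le5d\ln T.$$
The run lengths sum to at most $m$, and the Cauchy–Schwarz inequality gives (b). ∎

## Appendix C – Proof of Theorem 1

We work on $\mathcal E$. We first show that the bids nearly dominate the comparator, and then that the winning bids are nearly earned.

**Step 1: the bids of one bidder.** Fix a bidder with interval $I\subset\{1,\dots,T'\}$, chosen targets $y_t$ and bids $v_t^I$. We claim that every rule $\sigma$ satisfies
$$\sum_{t\in I}\big(\theta_t\cdot x(\sigma)-v_t^I\big)\le\frac{3d\ln T}{\eta}. \tag{9}$$

Define the potential
$$\Psi=\ln\int_{\mathcal K}\exp\Big(\eta\sum_t\theta_t\cdot(x-y_t)\Big)dx,$$
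where the sum is over the elapsed slots of $I$. Initially $\Psi=d\ln3$.

Consider one phase, and take sums over its slots. Let $a=\eta\sum\theta_t$ and $\zeta=\eta\sum\|\theta_t\|_\Lambda$. The function $\theta_t\cdot x$ has range at most $3$ on $\mathcal K$, so $\|\theta_t\|_\Lambda\le3/2$. Since $\eta\le1/(48\sqrt d)$, the stopping rule gives
$$\|a\|_\Lambda\le\zeta\le\frac1{16\sqrt d}.$$
The choice of target gives
$$\theta_t\cdot(y_t-\bar x)=\tfrac18\|\Lambda^{1/2}\theta_t\|_\infty\ge\frac{\|\theta_t\|_\Lambda}{8\sqrt d}.$$
Let $\mathcal K'$ be the body at the end of the phase. The change in $\Psi$ is then at most
$$\ln\mathbb E_\mu\big[e^{a\cdot(x-\bar x)}\mathbf 1_{\mathcal K'}(x)\big]-\frac{\zeta}{8\sqrt d}. \tag{10}$$

By Lemma 1(b), (10) is at most
$$\zeta^2-\frac{\zeta}{8\sqrt d}\le-\frac{\zeta}{16\sqrt d}\le0.$$
If the phase ended because $\zeta\ge1/(32\sqrt d)$, this is at most $-1/(512d)$.

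If it ended by rejection, (5) gives $\mu(\mathcal K')\le4/5$. Apply Cauchy–Schwarz, and then Lemma 1(b) to $2a$. This bounds (10) by $2\zeta^2+\frac12\ln\frac45<-\frac1{10}$.

So if the bidder uses $J$ phases, its final potential satisfies
$$\Psi\le d\ln3-\frac{J-1}{512d}.$$

For a lower bound, recall that rejection prices are nonnegative. By Lemma 2(a), no rejection removes any point of the cube $x(\sigma)-[0,1/T]^d$. Integrating over this cube gives
$$\Psi\ge-d\ln T+\eta\Big(\sum_{t\in I}\theta_t\cdot\big(x(\sigma)-y_t\big)-1\Big).$$

The deductions $h/\tau$ in one phase sum to at most $h(1+\ln T)\le1/(512d\eta)$. Combining the last three bounds, the left side of (9) is at most
$$\frac{d\ln(3T)}{\eta}+1+\frac1{512d\eta}\le\frac{3d\ln T}\eta.$$

**Step 2: the highest bids.** Let $v_t$ be the highest bid in slot $t$. Let $\ell=1+\lfloor\log_2n\rfloor$ be the number of interval lengths.

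Split each constant piece of $(\sigma_t^*)$ into maximal bidder intervals. A piece of length $m$ uses at most $2m/n$ intervals of the largest length, and at most two of each other length. Since $T\le kn$, at most $2k\ell$ intervals are used in all. On each of them $v_t\ge v_t^I$, so (9) gives
$$\sum_{t\le T'}\big(\theta_t\cdot x(\sigma_t^*)-v_t\big)\le6\,\ell\,d\,G\,k\sqrt n\,\ln T. \tag{11}$$

**Step 3: earning the bids.** Take any phase of any bidder, cut off at $T'$. Suppose it has $m$ slots and the bidder wins $m'$ of them.

These $m'$ calls are shared among $2d$ routines. By Lemma 2(b) and Cauchy–Schwarz, the total shortfall from their targets is at most
$$100d^2L\sqrt{10d^2m'\ln T}\le G\sqrt{m'}.$$
Each winning bid includes a deduction of at least $h/m$. Therefore
$$\sum_{t\text{ won}}\big(v_t-\theta_t\cdot x(\sigma_t)\big)\le G\sqrt{m'}-\frac{hm'}{m}\le\frac{G^2m}{4h}=\frac{256\,d\,G\,m\ln T}{\sqrt n}.$$

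Each slot has one winner, and the lengths of all phases sum to at most $\ell T\le\ell kn$. Hence
$$\sum_{t\le T'}\big(v_t-\theta_t\cdot x(\sigma_t)\big)\le256\,\ell\,d\,G\,k\sqrt n\,\ln T. \tag{12}$$

Add (11) and (12), and use $\ell\le3\ln T$ and $G\sqrt n=320d^3R(n)\sqrt{\ln T}$. ∎

## Appendix D – Proof of Theorem 2

**Queueing.** The function $\phi'$ is increasing, with $\phi'(3)=-3/\lambda_0$ and $\phi'(B-3)=3/\lambda_0$. Also $-3\le\Delta_{t,i}\le1$.

If $q_{t,i}\le3$, then $\tilde p_{t,i}\ge3/\lambda_0$. The operator idles and $\Delta_{t,i}\ge0$. If $q_{t,i}\ge B-3$, then $\tilde p_{t,i}<0$ and $\Delta_{t,i}<0$. Hence $q_t\in[0,B]^D$ for all $t$.

Since $\Delta_t\le A_t-b_t$, induction gives $q_{t,i}\le Q_{t,i}\le B$. A copy of $\mathtt{BID}$ is called only when every $q_{t,i}$ exceeds $3$, so (1) holds.

**Utility.** Let $U^*(w)=\max_{\gamma\in[0,1]^N}[U(\gamma)-w\cdot\gamma]$, which is nonnegative. The assumptions on $U$ give it a supergradient in $\mathcal W$ at every point. Hence $U(r)=\min_{w\in\mathcal W}[U^*(w)+w\cdot r]$. Define
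$$Y_t=U^*(w_t)+w_t\cdot\kappa_t+p_t\cdot(\lambda_t+u_t-b_t).$$
We bound $\mathbb E\sum_tY_t$ from below in Step 1 and from above in Steps 2–5.

We use the following bound for projected subgradient descent with step size $\beta$ [24]. On any interval, its regret against a fixed point is at most $r_0^2/(2\beta)+\frac\beta2\sum\|\nabla_t\|_2^2$. Here $r_0$ is the distance to that point at the start of the interval, and $\nabla_t$ are the subgradients.

*Step 1: learning.* If $\|p_t\|_1>2/\lambda_0$, the operator idles and
$$Y_t\ge\tfrac{\lambda_0}2\|p_t\|_1>1\ge F(\lambda_t+u_t).$$
In the other slots, every rule $\sigma$ with $b(\sigma)\le\lambda_t+u_t$ satisfies
$$U^*(w_t)+\tfrac3{\lambda_0}\,\theta_t\cdot x(\sigma)+p_t\cdot(\lambda_t+u_t)\ge U(\kappa(\sigma)).$$

On the slots of one copy, $\lambda_t+u_t$ has at most $k$ constant pieces. Apply Theorem 1 to that copy, with comparators whose utilities approach $F(\lambda_t+u_t)$. The theorem holds for all comparators at once, so a profile chosen in hindsight is allowed. The regret never exceeds $2T$, so the failure event adds at most $4$ to its expectation.

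Finally, $\theta_t\cdot X_t$ has conditional mean $\theta_t\cdot x(\sigma_t)$. Summing over the $2D$ copies gives
$$\mathbb E\sum_tY_t\ge\mathbb E\sum_tF(\lambda_t+u_t)-\frac{6D}{\lambda_0}(\mathcal R+4). \tag{13}$$

*Step 2: the reward weights.* The vector $\kappa_t-\gamma_t$ is a subgradient of $U^*(w)+w\cdot\kappa_t$ at $w_t$, with norm at most $\sqrt N$. Thus
$$\sum_t\big[U^*(w_t)+w_t\cdot\kappa_t\big]\le T\,U(\bar\kappa)+\sqrt{NT}. \tag{14}$$

*Step 3: arrivals.* Write
$$p_t\cdot(\lambda_t+u_t-b_t)=p_t\cdot(\lambda_t-\bar A_t)+p_t\cdot(\bar A_t-A_t)+p_t\cdot(A_t-b_t+u_t).$$
The middle term has mean zero. The last term is at most $\tilde p_t\cdot(\Delta_t+u_t)$, because $\Delta_{t,i}+u_{t,i}<0$ whenever $\tilde p_{t,i}<0$.

For the first term, write $p_{t,i}=\int_0^\infty\mathbf 1\{p_{t,i}>a\}\,da$. Apply (2) to each maximal interval of $\{t:p_{t,i}>a\}$. The number of these intervals, integrated over $a$, equals $p_{1,i}$ plus the total upward movement of $p_{t,i}$. Hence
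$$\sum_tp_t\cdot(\lambda_t-\bar A_t)\le S\Big(\|p_1\|_1+\sum_{t<T}\|p_{t+1}-p_t\|_1\Big). \tag{15}$$

*Step 4: the slow multiplier.* Define
$$p^*_{t,i}=\frac{F(\lambda_t+\rho\mathbf e_i)-F(\lambda_t-\rho\mathbf e_i)}{2\rho}.$$
By concavity, this slope is at most the slope of $F$ as coordinate $i$ goes from $0$ to $\lambda_{t,i}+\rho$. So $p_t^*\in[0,1/\lambda_0]^D$. By construction,
$$F(\lambda_t+u_t)-p_t^*\cdot u_t\ge F_\rho(\lambda_t). \tag{16}$$

On each piece of the profile, $p_t^*$ is constant and $\sum p_t^*\cdot\Delta_t$ telescopes to at most $DB/\lambda_0$. Also $\|\Delta_t+u_t\|_2^2\le16D$. The descent bound, applied on each piece, gives
$$\sum_t\hat p_t\cdot(\Delta_t+u_t)\le\sum_tp_t^*\cdot u_t+\frac{kDB}{\lambda_0}+\frac{kD}{2\lambda_0^2\nu}+8D\nu T. \tag{17}$$

*Step 5: the exponential potential.* Let $\Phi(q)=\sum_i\phi(q_i)$ and $M_t=\|\nabla\Phi(q_t)\|_\infty$. The choice of $u_t$ gives $\nabla\Phi(q_t)\cdot u_t=\rho M_t$.

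We have $\cosh(a+a')\le e^{|a'|}(|\sinh a|+1)$ and $e^{3\alpha}\le4/3$. So within distance $3$ of any $q_{t,i}$,
$$\phi''\le H_t\triangleq\frac{4\alpha}3\Big(M_t+\frac3{\lambda_0T}\Big).$$
It follows that
$$-\nabla\Phi(q_t)\cdot(\Delta_t+u_t)\le\Phi(q_t)-\Phi(q_{t+1})+\tfrac92DH_t-\rho M_t,$$
$$\|p_{t+1}-p_t\|_1\le4D\nu+3DH_t.$$

The choice of $\alpha$ gives $(\frac92+3S)DH_t\le\rho M_t+3\rho/(\lambda_0T)$. The terms in $M_t$ therefore cancel when we add (15), leaving
$$\sum_t\big[p_t\cdot(\lambda_t-\bar A_t)-\nabla\Phi(q_t)\cdot(\Delta_t+u_t)\big]\le D\phi(0)+SD|\phi'(0)|+4SD\nu T+2. \tag{18}$$
Here $|\phi'(0)|\le\alpha\phi(0)\le6/\lambda_0$ and $S\le1/\alpha\le B$. So the first two terms on the right total at most $12DB/\lambda_0$.

*Conclusion.* Since $\tilde p_t=\hat p_t-\nabla\Phi(q_t)$, Step 3 together with (14), (17) and (18) gives
$$\mathbb E\sum_tY_t\le T\,\mathbb EU(\bar\kappa)+\mathbb E\sum_tp_t^*\cdot u_t+\sqrt{NT}+\frac{CD}{\lambda_0}\Big(\sqrt{k(S+1)T}+kB\Big).$$
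Combine this with (13) and (16). The terms $\sqrt{NT}$ and $\sqrt{kT}$ are $O(\mathcal R)$, because $kR(n)\ge\sqrt{kT}$. ∎

## Appendix E – Proof of Theorem 3

**Construction.** Set
$$n=T/k,\qquad \varepsilon=\tfrac1{20}\sqrt{K/n},\qquad \beta_j=\tfrac12+\tfrac j{2k},\qquad f(b)=b-\tfrac{b^2}2.$$
The assumption on $T$ gives $\varepsilon\le1/(20k^2)$.

There is one state. Idling earns zero. The other actions are pairs $(j,a)$, with *level* $j\le k$ and *arm* $a\le K$. A system is specified by one good arm $a_j$ for each level. Action $(j,a)$ uses $\beta_j$ units and earns a Bernoulli reward with mean $f(\beta_j)+\varepsilon\mathbf 1\{a=a_j\}$.

In the $j$-th block of $n$ slots, let $A_t=\beta_j$. This proves (a), and $F(A_t)\ge f(A_t)+\varepsilon$.

**The module.** At price $(w,p)$, the best payoff on level $j$ is the known number $w(f(\beta_j)+\varepsilon)-p\beta_j$. The module idles if all these numbers are negative. Otherwise it runs an upper-confidence-bound algorithm on the $K$ arms of the best level [11]. This proves (b).

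**Lower bound.** By (1), every partial sum of $A_t-b_t$ is nonnegative. The multipliers $1-A_t$ are nonnegative and nonincreasing. Summation by parts gives $\sum_t(1-A_t)(A_t-b_t)\ge0$. Moreover,
$$f(A_t)-f(b_t)=(1-A_t)(A_t-b_t)+\tfrac12(A_t-b_t)^2.$$
The loss in (c) is therefore at least
$$\mathbb E\sum_t\Big[\tfrac12(A_t-b_t)^2+\varepsilon\mathbf 1\{\text{no good arm is played in slot }t\}\Big].$$

Call a slot of block $j$ *bad* unless $(j,a_j)$ is played in it. A wrong level costs at least $1/(8k^2)\ge\varepsilon$. So the loss is at least $\varepsilon\,\mathbb EZ$, where $Z$ is the number of bad slots.

For each level $j$, define three counts:

- $N_j$, the plays of $(j,a_j)$ in block $j$;
- $O_j$, the plays of level $j$ outside block $j$;
- $M_{j,a}$, the plays of $(j,a)$ among the first $2n$ plays of level $j$.

Then $Z=\sum_j(n-N_j)$ and $Z\ge\sum_jO_j$. If $O_j\le n$, level $j$ is played at most $2n$ times, so $N_j\le M_{j,a_j}$. If $O_j>n$, then $n-N_j+O_j>n$. In either case $n-N_j+O_j\ge n-M_{j,a_j}$, and hence
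$$2Z\ge\sum_j(n-M_{j,a_j}). \tag{19}$$

We finish with the change of measure of [25]. Draw the good arms independently and uniformly. Fix $j$ and condition on the good arms of the other levels. Let $\mathbb E_a$ refer to $a_j=a$, and let $\mathbb E_0$ refer to the system with no good arm on level $j$.

Stop the history at the $2n$-th play of level $j$, or at $T$ if that comes first. All Bernoulli means lie in $[3/8,11/20]$. So the divergence from the stopped law under $\mathbb E_0$ to that under $\mathbb E_a$ is at most $5\varepsilon^2\mathbb E_0M_{j,a}$. Pinsker's inequality gives
$$\mathbb E_aM_{j,a}\le\mathbb E_0M_{j,a}+2n\varepsilon\sqrt{\tfrac52\mathbb E_0M_{j,a}}.$$
Average over $a$, using $\sum_aM_{j,a}\le2n$ and the concavity of the square root:
$$\mathbb EM_{j,a_j}\le\frac{2n}K+2n\varepsilon\sqrt{\frac{5n}K}\le\frac n4+\frac{\sqrt5\,n}{10}\le\frac n2.$$

By (19), $\mathbb EZ\ge T/4$. The average loss over the family is thus at least $\varepsilon T/4=\sqrt{kKT}/80$, and some system has at least this loss. ∎
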